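# Every cluster point of the analytic center cutting plane method solves a pseudomonotone⁺ variational inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goffin, Marcotte and Zhu (1997) proved that their analytic center cutting plane method, applied to a pseudomonotone⁺ variational inequality on a polytope, either stops at a solution or has a subsequence converging to one. For continuous pseudomonotone⁺ mappings and the same algorithm, we prove that every cluster point is a solution. We also bound the total number of iterates that are not $\varepsilon$-solutions. The bound is exponential for continuous pseudo-co-coercive mappings. If the mapping is also monotone, it is polynomial in the dimension, the number of constraints, $1/\varepsilon$ and the inverse of the modulus, after normalization of the data.

*Keywords:* Variational inequalities; Analytic centers; Cutting planes; Last-iterate convergence

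## 1. Introduction

Although the analytic center cutting plane method has been studied for three decades, the convergence results known to us concern a subsequence, the best iterate, or an average of iterates. For pseudomonotone⁺ variational inequalities, Goffin, Marcotte and Zhu [5] obtained one subsequence converging to a solution. Later work weakened the assumption on the mapping [3, 7, 10] and extended the subsequence theorem to convex bodies [16]. The efficiency estimates of [1, 4, 12] bound the time needed to reach one good point, and Nesterov and Vial [13] treat monotone problems by averaging.

Other cutting plane methods now find one $\varepsilon$-solution in time polynomial in $\ln(1/\varepsilon)$ under the Minty condition, given a Lipschitz mapping [2] or a resolvent oracle [15]. Guarantees on all query points are known for centers designed for that purpose [6]. None of these results says whether the analytic centers, having come close to the solution set, can leave it again infinitely often.

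In this paper, we show that they cannot. For a continuous pseudomonotone⁺ mapping on a full-dimensional polytope, the distance from the iterates of the unmodified algorithm of [5] to the solution set tends to zero (Theorem 1). Approximate centers are allowed, and Lipschitz continuity is not needed.

For pseudo-co-coercive mappings, [5] bounds the index of the first $\varepsilon$-solution. We bound the number of *all* iterates that are not $\varepsilon$-solutions (Theorem 2). Our bound is exponential in general. If the mapping is also monotone, it is polynomial and has the same power $\varepsilon^{-4}$ as the bound of [5]. Two examples show that the iterates need not converge to a single solution, and that there is no uniform rate for the last iterate.

Section 2 fixes the terminology, and Section 3 contains the two theorems and the examples. Section 4 treats continuous pseudomonotone mappings, with a modified cut, and Lipschitz convex minimization.

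## 2. Concepts and notation

Let $C\subset\mathbb R^n$ be a bounded polyhedron with nonempty interior, described by $m$ inequalities with nonzero normals. Let $F:C\to\mathbb R^n$ be continuous. For a nonempty compact convex set $Q\subset C$, the problem $\mathrm{VI}(F,Q)$ asks for $z\in Q$ such that
$$F(z)^T(x-z)\ge0\qquad\forall x\in Q. \tag{1}$$
It always has a solution [8]. The solution set $C^*$ of $\mathrm{VI}(F,C)$ is the zero set of the continuous gap function
$$g_P(x)=\max_{y\in C}F(x)^T(x-y).$$
A point of $C$ with $g_P(x)\le\varepsilon$ is an *$\varepsilon$-solution*.

In the following definitions, $x$ and $z$ range over $C$. The mapping $F$ is *pseudomonotone* if $F(z)^T(x-z)\ge0$ implies $F(x)^T(x-z)\ge0$. It is *pseudomonotone⁺* if, moreover, $F(x)=F(z)$ whenever the first inequality holds and the second is an equality. It is *pseudo-co-coercive* with modulus $\alpha>0$ if
$$F(z)^T(x-z)\ge0\ \Rightarrow\ F(x)^T(x-z)\ge\alpha\|F(x)-F(z)\|^2. \tag{2}$$
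It is *monotone* if $(F(x)-F(z))^T(x-z)\ge0$, and *co-coercive* if this product is at least $\alpha\|F(x)-F(z)\|^2$. Co-coercive mappings are monotone and pseudo-co-coercive, and pseudo-co-coercive mappings are pseudomonotone⁺.

**Assumption 1.** The diameter of $C$ is at most 1, and $\|F(x)\|\le1$ on $C$.

This is only a choice of units, to which the algorithm is insensitive. If the diameter is $d$ and $\|F\|\le M$, one replaces $\varepsilon$ by $\varepsilon/(Md)$ and $\alpha$ by $\alpha M/d$.

For $x,z,y\in C$ we have
$$F(x)^T(x-y)-F(z)^T(z-y)=F(x)^T(x-z)+(F(x)-F(z))^T(z-y).$$
Consequently,
$$|g_P(x)-g_P(z)|\le|F(x)^T(x-z)|+\|F(x)-F(z)\|. \tag{3}$$
Taking $z\in C^*$ in (3), we see that a pseudomonotone⁺ mapping has the *cutting plane property*
$$F(x)^T(x-z)>0\qquad\forall x\in C\setminus C^*,\ \forall z\in C^*. \tag{4}$$
This observation is from [5]. Wider classes of mappings satisfying (4) are studied in [3, 7].

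## 3. The behavior of the whole sequence of analytic centers

The method of [5] is the following.

**Algorithm 1**

*Step 0.* Set $k=0$ and $C^0=C$.

*Step 1.* Compute an approximate analytic center $x^k$ of $C^k$.

*Step 2.* If $g_P(x^k)=0$, stop.

*Step 3.* Set $a^k=F(x^k)$ and $C^{k+1}=C^k\cap\{x:(a^k)^T(x-x^k)\le0\}$. Replace $k$ by $k+1$ and go to Step 1.

Denote the slack functions of the original inequalities by $s_{-m},\dots,s_{-1}$, scaled to be at most 1 on $C$. For $i\ge0$, put $s_i(x)=(a^i)^T(x^i-x)$. Then $|s_i|\le1$ on $C$ for every $i$, and $s_i$ is 1-Lipschitz for $i\ge0$. Sums written over $i<k$ start at $i=-m$.

Fix $\eta\in[0,1)$. As in [5], $x^k$ is an *approximate analytic center* if $s_i(x^k)>0$ for all $i<k$ and there are multipliers $y_i^k$ such that
$$\sum_{i<k}y_i^k\nabla s_i=0,\qquad\sum_{i<k}(u_i^k-1)^2\le\eta^2,\qquad\text{where }u_i^k=y_i^ks_i(x^k). \tag{5}$$
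The exact center maximizes $\sum_{i<k}\ln s_i$ and corresponds to $\eta=0$. It follows from (5) that $1-\eta\le u_i^k\le1+\eta$, that $y_i^k\ge1-\eta$, and that
$$\sum_{i<k}y_i^ks_i(x)=\sum_{i<k}u_i^k\le2(m+k)\qquad\forall x\in\mathbb R^n. \tag{6}$$

All the lemmas below apply to any finite or infinite *run* of Steps 1 and 3 in which the $a^k$ are arbitrary nonzero vectors of norm at most 1. The letter $c$ denotes positive constants that depend only on $\eta$ and may change from line to line.

When $k\ge1$ is fixed, we write $y_i=y_i^k$ and define, for $0\le j<k$,
$$Y_j=\sum_{i=j}^{k-1}y_i,\qquad\sigma_j(x)=\frac1{Y_j}\sum_{i=j}^{k-1}y_is_i(x),\qquad Q_j=\operatorname{conv}\{x^j,\dots,x^{k-1}\}.$$
We also set $Y_k=0$, $Q_{-1}=C$ and
$$h_k=\max_{0\le j<k}\frac{k-j}{Y_j}.$$

An average of cuts whose slack is small on all of $C$ is an accuracy certificate in the sense of [11]. Our first lemma shows that the most recent cuts provide such a certificate on the convex hull of the most recent iterates.

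**Lemma 1.** *For $0\le j\le l<k$,*
$$\sum_{i=j}^{k-1}y_is_i(x^l)\le4(k-j+1). \tag{7}$$
*If $k\ge m$, then for $0\le j<k$,*
$$\sigma_j(x)\le12h_k\qquad\forall x\in Q_{j-1}. \tag{8}$$

**Proof.** Put $t_i=s_i(x^l)/s_i(x^k)$, which is positive for $i<l$. By (6),
$$\sum_{i<k}u_i^k(t_i-1)=0,\qquad\sum_{i<l}u_i^l(1/t_i-1)=0.$$
Adding these equations gives
$$\sum_{i<l}\Big(u_i^kt_i+\frac{u_i^l}{t_i}-u_i^k-u_i^l\Big)+\sum_{i=l}^{k-1}u_i^k(t_i-1)=0. \tag{9}$$
A term with $i<j$ is at least $-\big(\sqrt{u_i^k}-\sqrt{u_i^l}\big)^2$. Since $|\sqrt u-1|\le|u-1|$, these terms sum to at least $-4\eta^2$. A term with $i\ge j$ is at least $u_i^kt_i-4=y_is_i(x^l)-4$. This proves (7).

For $j\ge1$, apply (7) with $j-1$ in place of both $j$ and $l$. Since $s_{j-1}(x^{j-1})=0$, we obtain $Y_j\sigma_j(x^{j-1})\le4(k-j+2)$. Together with (7), this shows that $Y_j\sigma_j\le12(k-j)$ on $Q_{j-1}$. For $j=0$, (6) gives $Y_0\sigma_0\le2(m+k)\le4k$ on $C$. □

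The next two lemmas show that $h_k\to0$. They adapt the determinant and potential estimates of [4, 12] to blocks of consecutive cuts.

Put $w_i=s_i(x^{i+1})>0$. For $\gamma\in(0,\frac12]$, call an index $k\ge1$ *$\gamma$-regular* if
$$\sum_{i=j}^{k-1}w_i^2\le\gamma^2(k-j)\qquad\text{for all }0\le j<k.$$

**Lemma 2.** *At most $cn\gamma^{-2}\ln(1/\gamma)$ indices are not $\gamma$-regular.*

**Proof.** Apply (9) to the consecutive centers $x^k$ and $x^{k+1}$. Its first sum then equals $u_k^{k+1}\le1+\eta$. For $i<k$, put
$$t=\frac{s_i(x^k)}{s_i(x^{k+1})},\qquad\rho_i=1-\min\{t,1/t\}.$$
The $i$th term of that sum is $\rho_i(u_i^{k+1}t-u_i^k)$ if $t\ge1$, and $\rho_i(u_i^k/t-u_i^{k+1})$ otherwise. As $\max\{t,1/t\}\ge1+\rho_i$, it is at least $(1-\eta)\rho_i^2-\rho_i|u_i^{k+1}-u_i^k|$. Hence
$$(1-\eta)\|\rho\|^2-2\eta\|\rho\|\le1+\eta,$$
and so $\|\rho\|\le(1+\eta)/(1-\eta)$. The slacks are at most 1, so $|s_i(x^k)-s_i(x^{k+1})|\le\rho_i$.

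Let $T$ be a finite set of cut indices, and let $B_k=I+\sum_{i\in T,\,i<k}a^i(a^i)^T$. We have just shown that $(x^k-x^{k+1})^TB_k(x^k-x^{k+1})\le c$. For $k\in T$, the Cauchy–Schwarz inequality and $(a^k)^TB_k^{-1}a^k\le1$ give
$$w_k^2\le c\,(a^k)^TB_k^{-1}a^k\le2c\ln\big(1+(a^k)^TB_k^{-1}a^k\big)=2c\ln\frac{\det B_{k+1}}{\det B_k}.$$
Summing, and bounding the determinant through the trace, we find
$$\sum_{k\in T}w_k^2\le cn\ln(1+|T|/n). \tag{10}$$

We finish with the usual covering argument for maximal averages. Among the irregular indices up to some $K$, take the largest one, $k_1$, and an index $j_1$ at which its regularity fails. Next take the largest irregular $k_2\le j_1$, and continue in the same way. The sets $\{j_p,\dots,k_p-1\}$ are disjoint. Their union $T$ has at least as many elements as there are irregular indices up to $K$, and $\sum_{i\in T}w_i^2\ge\gamma^2|T|$. By (10), $|T|\le cn\gamma^{-2}\ln(1/\gamma)$, whatever $K$ is. □

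Let $\psi(t)=t-1-\ln t\ge0$ for $t>0$. Set $\kappa=\eta^2/(1-\eta)$ and $c_1=e^{1+2\kappa}$.

**Lemma 3.** *For $0\le l<k$,*
$$\sum_{i<l}\psi\big(y_is_i(x^l)\big)+\sum_{i=l}^{k-1}y_is_i(x^l)\le\sum_{i=l}^{k-1}\ln(c_1y_iw_i). \tag{11}$$
*For each $h\in(0,1]$, at most $cne^{5/h}$ indices satisfy $h_k>h$. In particular, $h_k\to0$ along an infinite run.*

**Proof.** Put $p_k=\sum_{i<k}\ln s_i(x^k)$. Since $\psi(u)\le(u-1)^2/u$, we have $\sum_{i<k}\psi(u_i^k)\le\kappa$. For $x$ in the interior of $C^k$, (6) gives
$$0\le\sum_{i<k}\psi\big(y_is_i(x)\big)=\sum_{i<k}\psi(u_i^k)+p_k-\sum_{i<k}\ln s_i(x).$$
Taking $x=x^{k+1}$ yields $p_{k+1}\le p_k+\kappa+\ln w_k$. Again by (6), the left side of (11) equals
$$\sum_{i<k}\psi(u_i^k)+(k-l)+\sum_{i=l}^{k-1}\ln y_i+p_k-p_l.$$
Inequality (11) follows.

If $k$ is $\gamma$-regular, the arithmetic–geometric mean inequality, applied to the $y_i$ and to the $w_i^2$, gives
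$$\sum_{i=l}^{k-1}\ln(c_1y_iw_i)\le(k-l)\ln\frac{c_1\gamma Y_l}{k-l}\qquad(0\le l<k). \tag{12}$$
Choose $l$ with $h_k=(k-l)/Y_l$. The left side of (11) is at least $-Y_l$, so $-1/h_k\le\ln(c_1\gamma/h_k)$. Therefore
$$\ln\frac1{c_1\gamma}\le\frac1{h_k}+\ln\frac1{h_k}\le\frac2{h_k}.$$
For $\gamma=e^{-2/h}/c_1$, every $\gamma$-regular index thus has $h_k\le h$. Lemma 2 counts the other indices. □

We can now prove the main result.

**Theorem 1.** *Let $F$ be continuous and pseudomonotone⁺ on $C$ or, more generally, continuous and satisfying (4). Then Algorithm 1 either stops at a solution, or generates an infinite sequence with*
$$\lim_{k\to\infty}\operatorname{dist}(x^k,C^*)=0.$$
*In the latter case every cluster point is a solution and $g_P(x^k)\to0$. If the solution is unique, the sequence converges to it.*

**Proof.** Suppose that the algorithm does not stop, so that $x^k\notin C^*$ for all $k$. By (4) and compactness, for each $r>0$ there is $\theta(r)>0$ such that
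$$\operatorname{dist}(x^i,C^*)\ge r\ \Rightarrow\ s_i(z)\ge\theta(r)\quad\forall z\in C^*. \tag{13}$$
The mapping $F$ plays no further role in the proof.

First, $\liminf_k\operatorname{dist}(x^k,C^*)=0$. Otherwise all these distances would be at least some $r>0$. Then (8) and (13) would give $\theta(r)\le\sigma_0(z)\le12h_k$ for $z\in C^*$ and all $k\ge m$, contrary to Lemma 3.

Next, let $C^\infty=\bigcap_kC^k$. Every cluster point of the iterates belongs to $C^\infty$, so $\operatorname{dist}(x^l,C^\infty)\to0$.

Assume now that $\operatorname{dist}(x^{k-1},C^*)\ge r_1>0$ for all $k$ in an infinite set $K$. Define
$$r_{q+1}=\tfrac12\min\{r_q,\theta(r_q)\},\qquad q=1,\dots,n+1.$$
For large $k\in K$ and $q=1,\dots,n+2$, let $l_q$ be the largest index $l<k$ with $\operatorname{dist}(x^l,C^*)<r_q$. Then $k-2\ge l_1\ge\dots\ge l_{n+2}$, and each $l_q$ tends to infinity with $k$. Put
$$z_q=x^{l_q},\qquad\phi_q=\sigma_{l_q+1}.$$
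The function $\phi_q$ is affine and 1-Lipschitz. It is bounded by 1 in absolute value on $C$ and is nonnegative on $C^\infty$.

For $p\le q$, the point $z_p$ lies in $Q_{l_q}$. Hence, by (8),
$$-\operatorname{dist}(z_p,C^\infty)\le\phi_q(z_p)\le12h_k,$$
and both bounds tend to zero.

On the other hand, every cut entering $\phi_q$ was generated at distance at least $r_q$ from $C^*$. By (13), $\phi_q\ge\theta(r_q)$ on $C^*$. Hence, for $q\le n+1$,
$$\phi_q(z_{q+1})\ge\theta(r_q)-r_{q+1}\ge\theta(r_q)/2.$$

Pass to a subsequence of $K$ along which all the $z_q$ and $\phi_q$ converge, to $\bar z_q$ and $\bar\phi_q$. For each $q\le n+1$, the affine function $\bar\phi_q$ vanishes at $\bar z_1,\dots,\bar z_q$ but not at $\bar z_{q+1}$. Thus $\bar z_1,\dots,\bar z_{n+2}$ are affinely independent in $\mathbb R^n$, which is impossible. □

We turn to counting the iterates that are not $\varepsilon$-solutions. For monotone cuts, the exponential count of Lemma 3 can be replaced by a polynomial one.

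**Lemma 4.** *Suppose that $(a^i-a^l)^T(x^i-x^l)\ge0$ for all cuts $i,l\ge0$. For each $h\in(0,\frac12]$, the number of indices with $h_k>h$ is at most*
$$c\big(m\ln(1/h)+nh^{-2}\ln^3(1/h)\big).$$

**Proof.** We show that
$$k\text{ is }\gamma\text{-regular and }k\ge m\ln(3/\gamma)\quad\Rightarrow\quad h_k\le c\gamma\ln(1/\gamma). \tag{14}$$
The lemma then follows from Lemma 2, with $\gamma$ equal to a small constant times $h/\ln(1/h)$.

Choose $j$ with $h_k=(k-j)/Y_j$. Put $N=k-j$ and $U=2Y_j$, so that $h_k=2N/U$. We distinguish two cases.

*Case 1: $Y_0\le U$.* Here $h_k\le2k/Y_0$, so we may assume that $Y_0\le k/\gamma$. For $i<0$, put $t_i=y_is_i(x^0)>0$. By (6) and $k\ge m$,
$$\sum_{i<0}t_i\le2(m+k)+Y_0\le3k/\gamma.$$
For $l=0$, the left side of (11) equals $\sum_{i<k}u_i^k-m-\sum_{i<0}\ln t_i$. It is therefore at least
$$-m-m\ln\frac{3k}{m\gamma}\ge-k-m\ln\frac3\gamma\ge-2k.$$
By (12), $k/Y_0\le e^2c_1\gamma$, which proves (14) in this case.

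*Case 2: $Y_0>U$.* Let $\Lambda=\{l:0\le l<k,\ Y_{l+1}<U\}$. This is a final segment of $\{0,\dots,k-1\}$. By the definition of $h_k$,
$$|\Lambda|\le1+h_kU=1+2N\le3N.$$
The intervals $J_l=(Y_{l+1},\min\{Y_l,U\}]$, $l\in\Lambda$, partition $(0,U]$. The length of $J_l$ is $y_l$, except that it may be smaller for $l=\min\Lambda$. Define $\varphi(v)=1-v/U$ and, for $l\in\Lambda$,
$$\mu_l=\int_{J_l}\varphi(v)\,dv,\qquad E_l=\sum_{i\in\Lambda,\ i<l}\psi\big(y_is_i(x^l)\big)+\sum_{i=l+1}^{k-1}y_is_i(x^l).$$
We estimate $\sum_{l\in\Lambda}\mu_lE_l$ from above and from below.

For the upper estimate, regularity gives $w_{k-1}\le\gamma$, so
$$U\ge2y_{k-1}=2u_{k-1}^k/w_{k-1}\ge2(1-\eta)/\gamma. \tag{15}$$
We also have $y_lw_l\le cU$ for every $l\in\Lambda$. Indeed, $y_{k-1}w_{k-1}\le2$. For $l<k-1$, inequality (7), applied to the cuts $l,\dots,k-1$ and the point $x^{l+1}$, gives $y_lw_l\le4(k-l+1)+Y_{l+1}$, and here $(1-\eta)(k-l-1)\le Y_{l+1}<U$.

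Apply (11), and bound the terms $i\ge l+1$ on its right side by (12). Using $\nu\ln(X/\nu)\le e^{32}X-32\nu$ for $\nu,X>0$, we get
$$E_l\le D-32(k-l-1),\qquad\text{where }D=\ln(cU)+c\gamma U.$$
The $\mu_l$ sum to $U/2$. The intervals $J_l$ with $l<j$ partition $(U/2,U]$, so their weights sum to $U/8$, and for them $k-l-1\ge N$. Hence
$$\sum_{l\in\Lambda}\mu_lE_l\le DU/2-4NU. \tag{16}$$

For the lower estimate, group the terms by pairs $i<l$ in $\Lambda$, and put $t=y_is_i(x^l)>0$. Monotonicity gives $s_l(x^i)\ge-t/y_i$. Also, $\mu_i\le y_i\varphi(Y_{i+1})$. The pair therefore contributes
$$\mu_l\psi(t)+\mu_iy_ls_l(x^i)\ge\int_{J_l}\big[\varphi(v)\psi(t)-\varphi(Y_{i+1})\,t\big]\,dv.$$
For $0<v<Y_{i+1}$, let $\beta=\varphi(v)-\varphi(Y_{i+1})=(Y_{i+1}-v)/U\in(0,1)$. Minimizing over $t>0$, we bound the integrand by
$$\beta t-\varphi(v)(1+\ln t)\ge\varphi(v)\ln\frac{\beta}{\varphi(v)}\ge\ln\beta.$$
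For fixed $i$, the pairs with $l>i$ thus contribute at least
$$\int_0^{Y_{i+1}}\ln\frac{Y_{i+1}-v}{U}\,dv\ge\int_0^U\ln\frac vU\,dv=-U.$$
It follows that $\sum_{l\in\Lambda}\mu_lE_l\ge-|\Lambda|U\ge-3NU$.

Comparison with (16) gives $N\le D/2$. Hence $h_k\le\ln(cU)/U+c\gamma$, and (15) yields (14). □

The last lemma is a quantitative form of the dimension count in Theorem 1. The determinant argument in its proof is the one that bounds the eluder dimension of linear functions [14].

**Lemma 5.** *Let $g:C\to\mathbb R$, and let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. Suppose that every nonempty compact convex set $Q\subset C$ contains a point $z(Q)$ such that, for every cut $i\ge0$ with $x^i\in Q$,*
$$s_i(z(Q))\ge0,\qquad|g(x^i)-g(z(Q))|\le\omega\big(s_i(z(Q))\big). \tag{17}$$
*Suppose also that $g(z(C))=0$. Let $H\in(0,\frac12]$ and $R=n\lceil5\log_2(1/H)\rceil$. If $k\ge m$ and $12h_k\le H$, then*
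$$g(x^{k-1})\le4R\,\omega\big(2\sqrt R\,H\big).$$

**Proof.** Put $z_l=z(Q_l)$ for $-1\le l<k$, so that $z_{k-1}=x^{k-1}$ and $g(z_{-1})=0$. Each $z_l$ satisfies all the cuts $0,\dots,k-1$. For $i\ge l$ this is part of (17), and for $i<l$ it follows from $Q_l\subset C^l$. Together with (8), this gives
$$0\le\sigma_j(z_l)\le H\qquad(l\ge j-1). \tag{18}$$

Let $\bar g_j=Y_j^{-1}\sum_{i=j}^{k-1}y_ig(x^i)$. For $l\le j$, (17) and Jensen's inequality give $|\bar g_j-g(z_l)|\le\omega(\sigma_j(z_l))$.

Set $\tau=(1+\sqrt R)H$. Call a pair $(j,l)$ with $j\ge0$ and $-1\le l\le j$ *close* if $\sigma_j(z_l)\le\tau$. By (18), the pairs $(j,j)$ and $(j,j-1)$ are close. Comparing both values with $\bar g_j$, we find that
$$|g(z_j)-g(z_l)|\le2\omega(\tau)\qquad\text{for every close pair }(j,l).$$

Start from $j_1=k-1$. Given $j_q\ge0$, let $j_{q+1}$ be the largest $l<j_q$ for which $(j_q,l)$ is not close. Stop when $j_q=-1$ or there is no such $l$. This produces indices $j_1>\dots>j_{P+1}$.

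For $q\le P$, the pairs $(j_q,j_{q+1}+1)$ and $(j_{q+1}+1,j_{q+1})$ are close. At the end, either $j_{P+1}=-1$ or $(j_{P+1},-1)$ is close. Therefore
$$g(x^{k-1})\le(4P+2)\,\omega(\tau).$$
As $\tau\le2\sqrt R\,H$, it remains to prove that $P<R$.

Suppose that $P\ge R$. For $q=1,\dots,R$, let $b_q=\nabla\sigma_{j_q}$ and $v_q=z_{j_{q+1}}-z_{j_1}$. Both have norm at most 1. By (18) and the choice of $j_{q+1}$,
$$|b_q^Tv_p|\le H\quad(p<q),\qquad b_q^Tv_q\ge\tau-H=\sqrt R\,H.$$
Put $W_q=H^2I+\sum_{p<q}v_pv_p^T$. Then $b_q^TW_qb_q\le RH^2$, and the Cauchy–Schwarz inequality gives $v_q^TW_q^{-1}v_q\ge1$. Hence $\det W_{q+1}\ge2\det W_q$. Bounding $\det W_{R+1}$ through its trace and writing $\rho=R/n$, we obtain
$$2^\rho\le1+\rho H^{-2}\le(1+\rho)\,2^{2\rho/5}.$$
This is false for $\rho\ge5$. □

Now let $F$ be pseudo-co-coercive, and let $z(Q)$ be a solution of $\mathrm{VI}(F,Q)$. By (2) and (3), condition (17) holds with
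$$g=g_P,\qquad\omega(t)=t+\sqrt{t/\alpha}.$$
For $\varepsilon\in(0,1)$, put $\delta=\varepsilon/(1+\alpha^{-1/2})$ and $\lambda=\ln(2n/\delta)$.

We have $\omega(t)\le(1+\alpha^{-1/2})\sqrt t$ for $t\le1$. The bound of Lemma 5 is therefore at most $\varepsilon$ when $32R^{5/2}H\le\delta^2$. This holds for
$$H=\frac{\delta^2}{c_2(n\lambda)^{5/2}}$$
with a sufficiently large absolute constant $c_2$, because then $R=O(n\lambda\ln c_2)$.

An iterate $x^{k-1}$ that is not an $\varepsilon$-solution has a successor $x^k$. By Lemma 5, either $k<m$ or $h_k>H/12$. Counting these indices with Lemmas 3 and 4 proves the following theorem.

**Theorem 2.** *Let $F$ be continuous and pseudo-co-coercive with modulus $\alpha$ on $C$, and let Assumption 1 hold. For $\varepsilon\in(0,1)$, put $\delta=\varepsilon/(1+\alpha^{-1/2})$ and $\lambda=\ln(2n/\delta)$. Let $N(\varepsilon)$ be the number of iterates, over the entire run of Algorithm 1, that are not $\varepsilon$-solutions. Then, with $c$ depending only on $\eta$:*

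*(a) $N(\varepsilon)\le m+\exp\big(c\,(n\lambda)^{5/2}\delta^{-2}\big)$.*

*(b) If $F$ is also monotone, in particular if $F$ is co-coercive with modulus $\alpha$, then*
$$N(\varepsilon)\le c\left(m\lambda+\frac{n^6\lambda^8}{\delta^4}\right).$$

**Remark 1.** For a Lipschitz pseudo-co-coercive mapping on the cube, Theorem 2 and Remark 1 of [5] give a first $\varepsilon$-solution within order $\varepsilon^{-4}$ iterations, up to a logarithm and with the other data fixed. Part (b) bounds all failures with the same power of $\varepsilon$, but it needs monotonicity and has a higher power of $n$. Part (a) needs no additional assumption, but it does not improve the bound on the first success.

In the next two remarks, $C=[0,1]\times[-1,1]$, the centers are exact, and the data are not normalized.

**Remark 2.** Theorem 2 cannot be turned into a uniform rate for the last iterate. Let $(\xi_k,0)$ be the iterates produced by the constant cut normal $(1,0)$. Then $\xi_0=\frac12$ and
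$$\frac1{\xi_k}=\frac1{1-\xi_k}+\sum_{i=0}^{k-1}\frac1{\xi_i-\xi_k},$$
so $\xi_k\le\xi_{k-1}/2$. Fix any $K\ge3$, put $\beta=\xi_{K-1}\le2^{-K}$, and let $F=\nabla f$, where
$$f(x)=x_1+\tfrac12\max\{x_2+\beta-x_1,0\}^2+\tfrac12\max\{-x_2,0\}^2.$$
The function $f$ is convex on $\mathbb R^2$ with a 3-Lipschitz gradient. Hence $F$ is co-coercive with modulus $\frac13$. It is also bounded on $C$, uniformly in $K$.

Since $F(\xi_k,0)=(1,0)$ for $k<K$, we have $x^k=(\xi_k,0)$ for $k\le K$. Moreover, $F(x^K)=(1-\tau,\tau)$ with $\tau=\beta-\xi_K\ge\xi_K$. In particular, $g_P(x^K)\le\beta\le2^{-K}$.

At $x=x^{K+1}$, stationarity with respect to $x_2$ reads
$$\frac{-2x_2}{1-x_2^2}=\frac{\tau}{(1-\tau)(\xi_K-x_1)-\tau x_2}\ge\frac1{1+|x_2|}.$$
Thus $x_2\le-\frac13$, and
$$g_P(x^{K+1})\ge f(x^{K+1})-f(0)\ge\tfrac1{18}-\tfrac1{128}>\tfrac1{25}.$$
So the gap can jump from at most $2^{-K}$ to more than $\frac1{25}$ at an arbitrarily late iteration.

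**Remark 3.** When the solution is not unique, the sequence in Theorem 1 need not converge, even for a co-coercive gradient. For $q\ge1$, put $p_q=2+1/q$, $\nu_q=(-1)^q$ and
$$e_q(x)=\frac{x_1^{p_q}}{(3+\nu_qx_2)^{p_q-1}}.$$
These functions are convex, being perspectives of convex functions, and their Hessians are uniformly bounded on $C$. For coefficients $0<\epsilon_q\le2^{-q}$, let $f_r=\sum_{q\le r}\epsilon_qe_q$ and $f=\sum_{q\ge1}\epsilon_qe_q$.

The gradients of $f_r$ and $f$ are co-coercive. Indeed, each satisfies $F(x)-F(z)=G(x-z)$ with an averaged Hessian $0\preceq G\preceq LI$, and $G^2\preceq LG$. For each of them $C^*=\{0\}\times[-1,1]$, so Algorithm 1 never stops.

Consider the run for $\nabla f_r$. By Theorem 1, $x_1^k\to0$. After scaling, its cuts are
$$s_i(x)=x_1^i-x_1+\tau_i(x_2-x_2^i),\qquad\tau_i=-\frac{\partial_2f_r(x^i)}{\partial_1f_r(x^i)}.$$
The ratio $\tau_i/x_1^i$ is a weighted mean of the numbers
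$$\frac{\nu_q(p_q-1)}{p_q(3+\nu_qx_2^i)},\qquad q\le r,$$
whose absolute values lie in $[\frac18,\frac13]$. The weights are proportional to $\epsilon_q\partial_1e_q(x^i)$, so the weight of $q=r$ tends to 1. Hence $|\tau_i|\le x_1^i/3$ for all $i$, and $\nu_r\tau_i\ge x_1^i/9$ for all $i\ge i_0$, say.

Stationarity with respect to $x_2$ gives
$$\frac{2x_2^k}{1-(x_2^k)^2}=\sum_{i=0}^{k-1}\frac{\tau_i}{s_i(x^k)}.$$
The terms with $i<i_0$ stay bounded as $k\to\infty$, because $s_i(x^k)\ge x_1^i/3-x_1^k$. For $i\ge i_0$ we have $s_i(x^k)\le11|\tau_i|$, so the term has sign $\nu_r$ and absolute value at least $\frac1{11}$. It follows that $x^k\to(0,\nu_r)$.

Now choose the coefficients successively. Given $f_r$, pick $k_r\ge r$ with $\|x^{k_r}-(0,\nu_r)\|<1/r$. Each of the finitely many centers $x^0,\dots,x^{k_r}$ depends continuously on the mapping in the uniform norm, by the implicit function theorem and induction. The strict inequality therefore persists for $\nabla f$ if all later coefficients are small enough. The run for the resulting $\nabla f$ has both $(0,1)$ and $(0,-1)$ as cluster points.

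## 4. Extensions

Theorem 1 fails for merely monotone mappings, as the familiar rotation example shows. In the plane, let $F(x)=J(x-x^*)$, where $J$ is the rotation by a right angle and $x^*\ne x^0$ is interior to $C$. The only solution is $x^*$, and every cut passes through it. With exact centers, (6) gives $\sum_{i<0}s_i(x^*)/s_i(x^k)=m+k$. The iterates therefore approach the boundary of $C$.

A line search, of the kind used in [9, 10], removes this obstruction. Let $v^k\in C$ attain the maximum defining $g_P(x^k)$. Let $p$ be the least nonnegative integer such that $\tilde x^k=x^k+2^{-p}(v^k-x^k)$ satisfies
$$F(\tilde x^k)^T(x^k-v^k)\ge g_P(x^k)/2.$$
Call Algorithm 1a the method that uses $a^k=F(\tilde x^k)$ in Step 3.

**Corollary 1.** *If $F$ is continuous and pseudomonotone on $C$, then Algorithm 1a either stops at a solution or satisfies $\operatorname{dist}(x^k,C^*)\to0$.*

**Proof.** For $z\in C^*$, pseudomonotonicity gives $F(\tilde x^k)^T(\tilde x^k-z)\ge0$. Hence $s_k(z)\ge2^{-p-1}g_P(x^k)$. On the points of $C$ at distance at least $r$ from $C^*$, the gap is bounded away from zero, and $p$ is bounded by the uniform continuity of $F$. Thus (13) holds, and the proof of Theorem 1 applies. □

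The counting argument also applies to nonsmooth convex minimization, where the estimates of [1, 12] concern the best value found.

**Corollary 2.** *Let $f$ be convex and 1-Lipschitz on $C$, where $C$ has diameter at most 1. Run Steps 1 and 3 with arbitrary subgradients $a^k\in\partial f(x^k)$, stopping if $a^k=0$. For $\varepsilon\in(0,1)$ and $\lambda=\ln(2n/\varepsilon)$, at most*
$$c\left(m\lambda+\frac{n^4\lambda^6}{\varepsilon^2}\right)$$
*iterates satisfy $f(x^k)>\min_Cf+\varepsilon$. In particular, $f(x^k)\to\min_Cf$ along an infinite run.*

**Proof.** The iterates are interior to $C$, so $\|a^k\|\le1$. Let $z(Q)$ minimize $f$ over $Q$. By the subgradient inequality, (17) holds with $g=f-\min_Cf$ and $\omega(t)=t$. The bound of Lemma 5 is then $8R^{3/2}H$. It is at most $\varepsilon$ for $H=\varepsilon/(c_3(n\lambda)^{3/2})$, with a sufficiently large absolute constant $c_3$. Subgradients are monotone, so Lemma 4 gives the count. □

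We do not know whether the polynomial bound of Theorem 2(b) holds for all continuous pseudo-co-coercive mappings. Monotonicity enters only through the lower estimate in Case 2 of Lemma 4.
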